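# A short proof of sample path average optimality for Markov control processes with strictly unbounded cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorems of Vega-Amaya (1999) under their original hypotheses: *Borel* state and control spaces, a nonnegative, lower semicontinuous and *strictly unbounded* cost, a weakly continuous transition law, and a finite minimum expected average cost $j^*$. The conclusions are that under every policy the lower limit of the sample path average costs is almost surely at least $j^*$; that $j^*$ is attained by a stable relaxed policy and is the limit of the normalized discounted values; and that this policy is sample path optimal if it is positive Harris recurrent. The proof rests on one lemma about expected occupation measures *conditioned on an event*. It also shows that, for $r<j^*$, the $n$-stage average cost is at most $r$ with probability $O(1/n)$, uniformly over policies and initial distributions.

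*Mathematics Subject Classification*: 93E20, 90C40.

*Key words and phrases*: Markov control processes, sample path average cost, minimum pair, occupation measures.

## 1. Introduction

We consider the *sample path average cost* (SPAC) of a Markov control process on Borel spaces. The cost is nonnegative, lower semicontinuous and strictly unbounded, and the transition law is weakly continuous. The infimum $j^*$ of the *expected average cost* (EAC) over all policies and initial distributions is assumed finite. Hernández-Lerma (1993) proved that a stable relaxed policy attains $j^*$. Vega-Amaya (1999), Theorems 3.4 and 3.6, proved in addition that no policy improves on $j^*$ with positive probability, that $j^*$ is a limit of discounted values, and that the stable policy is SPAC-optimal when it is positive Harris recurrent. These two theorems are the ones we prove again here.

They belong to the occupation measure approach [see Borkar (1991), Kurano (1989)]. Lasserre (1999) obtained closely related results by linear programming, and Hernández-Lerma and Lasserre (1999), Section 11.4, give a textbook account. Yu (2020) adapts the same broad steps to discontinuous models with countably many actions.

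Vega-Amaya's proof, the simplest known to us, works path by path. It extracts a limit of the empirical measures along a random subsequence and decomposes it into a random policy and a random state distribution. Invariance of this distribution must be checked for all test functions outside a single null set. This takes a change of metric, a countable dense family of uniformly continuous functions, the strong law for martingales, and a monotone approximation. The minimum pair and the discounted limit then need a second compactness argument, for discounted occupation measures.

We instead fix a horizon $n$, condition on the event $B$ that the average cost is at most $r$, and take the *expected* occupation measure. This measure is not random, and its cost is at most $r$. By the Cauchy–Schwarz inequality, it satisfies the invariance equation up to an error $3/\sqrt{nP(B)}$. So if $nP(B)$ could be made arbitrarily large, a weak limit would give a stable policy of cost at most $r$. For $r<j^*$ this is impossible, and hence $P(B)=O(1/n)$. The pathwise bound follows from the Borel–Cantelli lemma, and the discounted limit from summing a series. The minimum pair is the case $B=\Omega$.

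Thus there is only one compactness argument, and it treats one test function at a time. Random limit measures, the change of metric, the countable family, the martingale strong law and the discounted occupation measures all disappear. The law of large numbers for Harris chains is not needed either. The textbook results we use are stated in Remarks 5.1 and 5.2.

Several of the ingredients are classical. Invariant measures are obtained from time averages as in Krylov and Bogolyubov (1937). Conditioning on an event defined by the empirical measure is a device from large deviations [Csiszár (1984); for Markov chains, Csiszár *et al.* (1987) and Schroeder (1993)], also used for strong converses in information theory [Tyagi and Watanabe (2020)]. The passage through the squares $n=k^2$ is Rajchman's [see Chung (1974), Section 5.1]. Our contribution is Lemma 5.3 and the reduction of both theorems to it.

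Section 2 describes the model, and Section 3 states the results, numbered as in Vega-Amaya (1999). Section 4 gives two examples. The second shows that an auxiliary statement of that paper, Theorem 3.5(a), needs an extra hypothesis; the two main theorems are not affected. The proofs are in Sections 5 and 6.

For a Borel space $Y$, we write $\mathbf P(Y)$ for its Borel probability measures and $\mathcal C_{\rm b}(Y)$ for its bounded continuous real functions. The indicator of a set $B$ is $\mathbf I_B$. Finally, $\mathbb N=\{1,2,\ldots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$.

## 2. The Markov model

States and controls lie in Borel spaces $\mathbf X$ and $\mathbf A$. The controls admissible at $x$ form a nonempty set $A(x)$, and $\mathbf K:=\{(x,a):a\in A(x)\}$ is Borel in $\mathbf X\times\mathbf A$. The model is completed by a stochastic kernel $Q$ on $\mathbf X$ given $\mathbf K$ and a measurable cost $C:\mathbf K\to\mathbb R$.

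A *policy* $\delta=\{\delta_t\}$ draws $a_t$ from a stochastic kernel $\delta_t(\cdot\mid x_0,a_0,\ldots,x_t)$ concentrated on $A(x_t)$. The set of policies is $\Delta$. A policy is *relaxed* if all these kernels equal $\varphi(\cdot\mid x_t)$ for a single kernel $\varphi$. In that case $Q(\cdot\mid x,\varphi)$ and $C(x,\varphi)$ denote the integrals of $Q(\cdot\mid x,a)$ and $C(x,a)$ against $\varphi(da\mid x)$.

A policy $\delta$ and an initial distribution $\nu\in\mathbf P(\mathbf X)$ determine the law $P^\delta_\nu$ of $\{(x_t,a_t)\}$ on $\Omega:=\mathbf K^\infty$, with expectation $E_\nu^\delta$. Under this law, $x_{t+1}$ has conditional distribution $Q(\cdot\mid x_t,a_t)$ given $x_0,a_0,\ldots,x_t,a_t$. When $\nu$ is the point mass at $x$, we write $x$ in its place.

**Assumption 2.1.** (a) $C\ge0$, and $C$ is lower semicontinuous.

(b) There are compact sets $\mathbf K_m\uparrow\mathbf K$ with $\inf_{\mathbf K\setminus\mathbf K_m}C\to\infty$ as $m\to\infty$.

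(c) For every $u\in\mathcal C_{\rm b}(\mathbf X)$, the function $Qu(x,a):=\int u(y)\,Q(dy\mid x,a)$ belongs to $\mathcal C_{\rm b}(\mathbf K)$.

## 3. Sample path and expected average cost

Put

$$S_n:=\sum_{t=0}^{n-1}C(x_t,a_t),\qquad J(\delta,\nu):=\limsup_{n\to\infty}\frac1nE_\nu^\delta S_n,\qquad j^*:=\inf_{\delta,\nu}J(\delta,\nu),$$

and, for $0<\alpha<1$,

$$V_\alpha(\delta,\nu):=E_\nu^\delta\sum_{t=0}^\infty\alpha^tC(x_t,a_t),\qquad m_\alpha:=\inf_{\delta,\nu}V_\alpha(\delta,\nu).$$

**Assumption 3.1.** $J(\delta,\nu)<\infty$ for some $\delta$ and $\nu$.

**Definition 3.2.** (a) $(\delta,\nu)$ is a *minimum pair* if $J(\delta,\nu)=j^*$.

(b) $\delta^*$ is *SPAC-optimal* if, for all $\delta$ and $\nu$, the variable $\limsup_n S_n/n$ equals $j^*$ $P_\nu^{\delta^*}$-almost surely and is at least $j^*$ $P_\nu^\delta$-almost surely.

(c) $\delta^*$ is *EAC-optimal* if $J(\delta^*,x)\le J(\delta,x)$ for all $\delta$ and $x$. It is *strong EAC-optimal* if $J(\delta^*,x)\le\liminf_n E_x^\delta S_n/n$ for all $\delta$ and $x$.

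**Definition 3.3.** Let $\varphi$ be a relaxed policy.

(a) It is *stable* if $Q(\cdot\mid\cdot,\varphi)$ has an invariant probability measure $\mu$ with $J(\varphi,\mu)=\int C(x,\varphi)\,\mu(dx)<\infty$. We call such a $\mu$ *associated* with $\varphi$.

(b) It is *Harris recurrent* if there is a nonzero $\sigma$-finite measure $\lambda$ on $\mathbf X$ such that every Borel set of positive $\lambda$-measure is visited by $\{x_t\}$ $P_x^\varphi$-almost surely, for every $x$.

(c) It is *positive Harris recurrent* if both (a) and (b) hold.

The main results are Theorems 3.4 and 3.6. The uniform estimate (1) is an addition to the original statements.

**Theorem 3.4.** *Let Assumptions 2.1 and 3.1 hold. For each $r<j^*$ there is a finite constant $c_r$ such that*

$$P_\nu^\delta[S_n\le rn]\le \frac{c_r}{n}\qquad\forall n\in\mathbb N,\ \delta\in\Delta,\ \nu\in\mathbf P(\mathbf X).\tag{1}$$

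*Moreover, for all $\delta$ and $\nu$,*

$$\liminf_{n\to\infty}S_n/n\ge j^*\qquad P_\nu^\delta\text{-almost surely.}\tag{2}$$

The next theorem collects some consequences. Parts (b) and (c) are as in Vega-Amaya (1999). Part (a) replaces the assertion made there that every EAC-optimal policy is strong EAC-optimal, which fails in Example B below.

**Theorem 3.5.** *Let Assumptions 2.1 and 3.1 hold.*

(a) *If $J(\delta^*,x)=j^*$ for all $x$, then $\delta^*$ is strong EAC-optimal.*

(b) *Every minimum pair $(\delta,\nu)$ satisfies $\liminf_n S_n/n=j^*$ $P_\nu^\delta$-almost surely.*

(c) *A stable policy $\varphi$ and an associated measure $\mu$ form a minimum pair exactly when $J(\varphi,x)=j^*$ for $\mu$-almost all $x$.*

**Theorem 3.6.** *Let Assumptions 2.1 and 3.1 hold.*

(a) *Some stable policy $\varphi^*$ and associated measure $\mu^*$ form a minimum pair, and so $J(\varphi^*,x)=j^*$ for $\mu^*$-almost all $x$. Furthermore,*

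$$\lim_{\alpha\to1^-}(1-\alpha)m_\alpha=j^*.\tag{3}$$

(b) *If such a $\varphi^*$ is positive Harris recurrent, then $S_n/n\to j^*$ $P_\nu^{\varphi^*}$-almost surely for every $\nu$, and $\varphi^*$ is SPAC-optimal.*

## 4. Examples

Neither example is used in the proofs.

**Example A.** One of the inventory models in Vega-Amaya (1999) has $\mathbf X=\mathbf A=A(x)=[0,\infty)$ and

$$x_{t+1}=(x_t+a_t-w_t)^+,\qquad C(x,a)=R_1(x-\bar x)^2+R_2(a-\bar a)^2,$$

with i.i.d. demands $w_t\ge0$ and constants $R_1,R_2>0$. Assumption 2.1 holds, part (c) by bounded convergence. Starting with no stock and never ordering gives a constant cost, so Assumption 3.1 holds too. By (1), for $r<j^*$ and $\varepsilon>0$, an average cost of at most $r$ over $n\ge c_r/\varepsilon$ periods has probability at most $\varepsilon$. The required horizon depends neither on the ordering rule nor on the initial stock.

**Example B.** We use a chain of the type in Yu (2020), Example 3.1. Let $\mathbf X=\mathbb N_0$, with a single control. State $0$ is absorbing and costs nothing. From $i\ge1$ the chain moves to $i+1$ or to $0$, each with probability $1/2$. The cost at $i\ge1$ is $2^ib_i$, where $\{b_i\}$ is a sequence in $\{1,2\}$ whose arithmetic means do not converge.

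Assumptions 2.1 and 3.1 hold, with $j^*=0$. The only policy $\delta$ is trivially EAC-optimal. However, $E_1^\delta C(x_t,a_t)=2b_{t+1}$, so $\liminf_n E_1^\delta S_n/n<J(\delta,1)$. Hence $\delta$ is not strong EAC-optimal.

## 5. Proof of Theorems 3.4 and 3.5

We begin by recording the textbook facts we need.

**Remark 5.1.** (a) A tight sequence of probability measures on a metric space has a subsequence converging weakly to a probability measure. If $\gamma_k\to\gamma$ weakly and $v\ge0$ is lower semicontinuous, then $\int v\,d\gamma\le\liminf_k\int v\,d\gamma_k$. Integrals of bounded continuous functions determine a probability measure [Billingsley (1968), Chapter 1].

(b) Each $\gamma\in\mathbf P(\mathbf X\times\mathbf A)$ factors as $\mu(dx)\varphi(da\mid x)$, where $\mu$ is its marginal on $\mathbf X$ and $\varphi$ is a stochastic kernel [Bertsekas and Shreve (1978), Corollary 7.27.2].

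**Remark 5.2.** The following two forms of the ergodic theorem are used only in the proofs of Theorems 3.5(c) and 3.6(b), respectively.

(a) If $\mu$ is an invariant probability measure for a Markov kernel $P$, and $f\ge0$ is $\mu$-integrable, then $n^{-1}\sum_{t<n}P^tf$ converges $\mu$-almost everywhere to a function with integral $\int f\,d\mu$ [Hernández-Lerma and Lasserre (1996), Theorem E.13].

(b) The arithmetic means of a stationary sequence of integrable random variables converge almost surely [Dudley (1989), Theorem 8.4.1].

In the following lemma the events $B_k$ are arbitrary. In particular, the conditioned process need not be generated by any policy.

**Lemma 5.3.** *Let Assumption 2.1 hold and let $r\in\mathbb R$. For each $k\in\mathbb N$, consider a law $P_k=P_{\nu_k}^{\delta_k}$ with expectation $E_k$, a horizon $n_k\in\mathbb N$, and an event $B_k$ with $P_k(B_k)>0$. Suppose that*

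$$E_k[S_{n_k}/n_k\mid B_k]\le r+1/k\quad\forall k,\qquad\text{and}\qquad n_kP_k(B_k)\to\infty.$$

*Then there are a stable policy $\varphi$ and an associated measure $\mu$ with $J(\varphi,\mu)\le r$.*

*Proof.* Define probability measures on $\mathbf K$ by

$$\gamma_k(\Gamma):=\frac1{n_k}\sum_{t=0}^{n_k-1}P_k[(x_t,a_t)\in\Gamma\mid B_k].$$

Then $\int C\,d\gamma_k\le r+1/k$, so $\{\gamma_k\}$ is tight by Markov's inequality and Assumption 2.1(b). By Remark 5.1(a), a subsequence converges weakly to some $\gamma\in\mathbf P(\mathbf K)$ with $\int C\,d\gamma\le r$.

Fix $u\in\mathcal C_{\rm b}(\mathbf X)$ with $|u|\le1$, and put $D_t:=Qu(x_t,a_t)-u(x_{t+1})$. Under each $P_k$, given $x_0,a_0,\ldots,x_t,a_t$, the variable $D_t$ has mean zero and variance at most one. Hence the $D_t$ are orthogonal in $L^2(P_k)$, and

$$Z_n:=\sum_{t=0}^{n-1}[Qu(x_t,a_t)-u(x_t)]=\sum_{t=0}^{n-1}D_t+u(x_n)-u(x_0)$$

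has $L^2(P_k)$-norm at most $\sqrt n+2\le3\sqrt n$. By the Cauchy–Schwarz inequality,

$$\Big|\int_{\mathbf K}[Qu(x,a)-u(x)]\,d\gamma_k\Big|=\frac{|E_k[Z_{n_k}\mathbf I_{B_k}]|}{n_kP_k(B_k)}\le\frac{3}{\sqrt{n_kP_k(B_k)}}\to0.$$

The integrand is bounded and continuous by Assumption 2.1(c). Passing to the limit along the subsequence, and rescaling $u$, we get

$$\int_{\mathbf K}Qu(x,a)\,d\gamma=\int_{\mathbf K}u(x)\,d\gamma\qquad\forall u\in\mathcal C_{\rm b}(\mathbf X).\tag{4}$$

Factor $\gamma$ as $\mu(dx)\varphi(da\mid x)$. Since $\gamma(\mathbf K)=1$, the Borel set $\{x:\varphi(A(x)\mid x)<1\}$ is $\mu$-null. On that set, replace $\varphi$ by the time-zero kernel of any policy, so that $\varphi$ becomes a relaxed policy. Now (4) says that $\mu$ is invariant for $Q(\cdot\mid\cdot,\varphi)$. Thus every pair $(x_t,a_t)$ has law $\gamma$ under $P_\mu^\varphi$, and

$$J(\varphi,\mu)=\int_{\mathbf X} C(x,\varphi)\,\mu(dx)=\int_{\mathbf K} C\,d\gamma\le r.\qquad\blacksquare$$

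*Proof of Theorem 3.4.* Fix $r<j^*$. If no constant satisfies (1), then for each $k$ there are $\delta_k,\nu_k,n_k$ such that the event $B_k:=\{S_{n_k}\le rn_k\}$ satisfies $n_kP_{\nu_k}^{\delta_k}(B_k)\ge k$. Lemma 5.3 gives a pair with $J(\varphi,\mu)\le r<j^*$, contrary to the definition of $j^*$. This proves (1).

Now fix $\delta$ and $\nu$. Since $\sum_k c_r/k^2<\infty$, the Borel–Cantelli lemma shows that, almost surely, $S_{k^2}>rk^2$ for all large $k$. For such $k$ and $k^2\le n<(k+1)^2$, nonnegativity of $C$ gives

$$\frac{S_n}{n}\ge\frac{S_{k^2}}{(k+1)^2}>\frac{rk^2}{(k+1)^2}.$$

Hence $\liminf_n S_n/n\ge r$ almost surely. Letting $r\uparrow j^*$ along a sequence proves (2). ∎

*Proof of Theorem 3.5.* These deductions follow Vega-Amaya (1999). By (2) and Fatou's lemma, for all $\delta$ and $\nu$,

$$j^*\le E_\nu^\delta\big[\liminf_n S_n/n\big]\le\liminf_n E_\nu^\delta S_n/n\le J(\delta,\nu).$$

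This gives (a). For a minimum pair all four terms are equal, which together with (2) gives (b).

For (c), apply Remark 5.2(a) to $f=C(\cdot,\varphi)$ to obtain $\int J(\varphi,x)\,\mu(dx)=J(\varphi,\mu)$. The integrand is everywhere at least $j^*$. So the integral equals $j^*$ exactly when the integrand does $\mu$-almost everywhere. ∎

## 6. Proof of Theorem 3.6

(a) Choose $(\delta_k,\nu_k)$ with $J(\delta_k,\nu_k)<j^*+1/k$, and then $n_k\ge k$ with $E_{\nu_k}^{\delta_k}S_{n_k}/n_k\le j^*+1/k$. Lemma 5.3, with $B_k=\Omega$ and $r=j^*$, gives the required minimum pair $(\varphi^*,\mu^*)$. The assertion about $J(\varphi^*,x)$ follows from Theorem 3.5(c).

Under $P_{\mu^*}^{\varphi^*}$ every stage has expected cost $j^*$, so

$$0\le(1-\alpha)m_\alpha\le(1-\alpha)V_\alpha(\varphi^*,\mu^*)=j^*.$$

This proves (3) if $j^*=0$. Otherwise, let $0<r<j^*$. By (1), for all $\delta$, $\nu$ and $n$,

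$$E_\nu^\delta S_n\ge rn\,P_\nu^\delta[S_n>rn]\ge rn-rc_r.$$

Since $\alpha^t=(1-\alpha)\sum_{n>t}\alpha^{n-1}$ and $C\ge0$, it follows that

$$V_\alpha(\delta,\nu)=(1-\alpha)\sum_{n=1}^\infty\alpha^{n-1}E_\nu^\delta S_n\ge\frac r{1-\alpha}-rc_r.$$

The right-hand side does not depend on $(\delta,\nu)$, so $\liminf_{\alpha\to1^-}(1-\alpha)m_\alpha\ge r$. Letting $r\uparrow j^*$ proves (3).

(b) We use the usual harmonic function argument [cf. Meyn and Tweedie (1993), Section 17.1]. Put

$$h(x):=P_x^{\varphi^*}[S_n/n\to j^*],\qquad G:=\{x:h(x)=1\}.$$

Under $P_{\mu^*}^{\varphi^*}$ the costs form a stationary integrable sequence. So $S_n/n$ converges almost surely by Remark 5.2(b), and its limit is $j^*$ by Theorem 3.5(b). Thus the Borel set $G$ has $\mu^*(G)=1$; in particular, it is nonempty.

Let $\lambda$ be as in Definition 3.3(b), let $B$ be a Borel set with $\lambda(B)>0$, and let $\tau$ be the first time $t\ge0$ with $x_t\in B$. Then $\tau$ is almost surely finite from every initial state. The event $\{S_n/n\to j^*\}$ is unchanged by deleting finitely many initial stages, so the strong Markov property gives

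$$h(x)=E_x^{\varphi^*}h(x_\tau)\qquad\forall x\in\mathbf X.\tag{5}$$

If $\lambda(\mathbf X\setminus G)>0$, then (5) with $B=\mathbf X\setminus G$ gives $h<1$ everywhere, although $G$ is nonempty. Hence $\lambda(G)>0$, and (5) with $B=G$ gives $h\equiv1$. Consequently, for every $\nu$,

$$P_\nu^{\varphi^*}[S_n/n\to j^*]=\int h\,d\nu=1.$$

Together with (2), this is SPAC-optimality of $\varphi^*$. ∎
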